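\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\n}[1]{\lVert#1\rVert}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Smooth Geometric Tracking Control of a Quadrotor UAV with an Exact, Position-Independent Region of Attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A smooth, memoryless, time-varying tracking controller with strictly positive thrust is constructed for a quadrotor UAV on SE(3).
The reference must stay away from free fall and have bounded thrust, thrust rate, angular velocity and angular acceleration.
For a sufficiently high modulation frequency and attitude gain, the region of attraction is determined exactly: it consists of all position and velocity errors, combined with all attitude states off one explicit hypersurface.
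Convergence is exponential at any prescribed rate, and bounded force disturbances of any size enter with a linear gain. The constants are independent of the position and velocity errors.
For references of bounded velocity whose rotor forces stay away from zero, a low-gain variant keeps all four rotor forces positive at every state. It has the same form of region of attraction and exponential estimate, at a small rate.
No upper actuator limit is imposed; under such a limit, no exponential estimate uniform in position can hold.
\end{abstract}

\section{Introduction}

A quadrotor can apply a moment about every body axis, but a force along only one.
To correct a position error it must first turn, so its attitude loop is driven by its position loop.
For this reason the attitudes from which a controller recovers normally depend on where the vehicle is, which complicates trajectory planning and switching between flight modes.

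The geometric controller of Lee, Leok and McClamroch \cite{Lee} normalizes the force demanded by a linear position loop and tracks the resulting attitude.
Ramp and Papadopoulos \cite{Ramp} gave a surface-based version. Their main result, \cite[Prop.~4]{Ramp}, is exponential stability with no explicit bound on the position and velocity errors, for attitude errors below a gain-dependent angle smaller than $90^\circ$.
That error is measured from a position-induced attitude, and the demanded force is assumed never to vanish.
The recent exponential convergence analysis of Lopez \cite{Lopez} also uses the normalized force.
Its singularity can be avoided by bounding the position feedback. This has led to almost global stability \cite{Roza}, global hybrid tracking \cite{Naldi}, cascade designs based on integral input-to-state stability \cite{Invernizzi}, and hybrid controllers with semi-global exponential stability \cite{Casau,Martins}, the last under both thrust and torque limits.
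Other results include chartwise linearization by dynamic feedback \cite{Chang} and global exponential convergence to a small neighborhood of the reference \cite{Aguiar}.

This work strengthens \cite[Prop.~4]{Ramp} by redesigning the controller around the same position surface. The actuators are assumed to have no upper limit. The contributions are the following.
\begin{enumerate}[(a)]
\item A smooth feedback with positive thrust is defined on the whole state space. For references satisfying (R1) below, and a sufficiently high modulation frequency and attitude gain, its region of attraction is \emph{exactly} the product of $\R^6$ with the complement of an explicit hypersurface of attitude states. Attitude errors are measured from the reference itself.
\item On this region the errors satisfy an exponential estimate, at any prescribed rate, with constants independent of the position and velocity errors. The estimate covers bounded force disturbances of any size and moment disturbances below an explicit threshold. The position response approximates that of a fully actuated linear loop, uniformly in position.
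\item For references satisfying (R2) below, a low-gain variant keeps each rotor force above its reference value minus any prescribed margin. It retains the exact region of attraction and, at a small rate, the exponential estimate with force disturbances.
\end{enumerate}
To our knowledge, no earlier quadrotor controller has been shown to have a full-measure region of attraction of this product form, or to combine freedom from singularities with exponential decay of the full tracking error uniformly over all positions.
The exponential estimates of \cite{Casau,Martins} hold on compact sets of initial errors. Those hybrid designs do cover every attitude, which continuous feedback cannot \cite{Bhat}, and they respect upper thrust limits.

Several tools are classical. Sliding variables in Rodrigues parameters and in quaternions appear in \cite{Dwyer} and \cite{LopezSlotine}. Replacing an inadmissible vector by a fast loop with the same mean is the basic step of convex integration \cite{Gromov} and is related to vibrational control \cite{Meerkov}. Its effect is estimated with the usual averaging transformation \cite[Ch.~10]{Khalil}. The variant in (c) uses a spatial attitude error, as in \cite{Maithripala}, and low-gain scaling \cite{Lin}.

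\section{Quadrotor Kinetics Model}

The model is that of \cite{Lee,Ramp}, with the variables of Table~\ref{tab}.
Norms are Euclidean or spectral and are taken in a fixed system of units. Also $e_3=[0;0;1]$ and $S(\omega)v=\omega\times v$.

\begin{table}[h]
\caption{Model variables.}\label{tab}
\centering
\begin{tabular}{|l|l|}
\hline
$x,v\in\R^3$ & Inertial position and velocity of the center of mass\\ \hline
$R\in\mathrm{SO}(3)$, $\omega\in\R^3$ & Attitude and body angular velocity\\ \hline
$f\in\R$, $u\in\R^3$ & Total thrust and body moment\\ \hline
$f_1,\dots,f_4$ & Rotor forces\\ \hline
$m$, $J$, $g$ & Mass, inertia matrix, gravitational acceleration\\ \hline
$l,c_T>0$ & Arm length and rotor torque coefficient\\ \hline
$\delta_x,\delta_R\in\R^3$ & Force and moment disturbances\\ \hline
\end{tabular}
\end{table}

The motion is governed by
\begin{align}
\dot x&=v, & m\dot v&=-mge_3+fRe_3+\delta_x,\label{trans}\\
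\dot R&=RS(\omega), & J\dot\omega&=u-\omega\times J\omega+\delta_R.\label{rot}
\end{align}
The inputs are $f=\sum_i f_i$ and $u=[\,l(f_2-f_4);\ l(f_3-f_1);\ c_T(f_2+f_4-f_1-f_3)\,]$. Inverting these relations gives constant vectors $N_i\in\R^3$ such that
\begin{equation}
f_i=f/4+N_i^Tu,\qquad i=1,\dots,4.\label{alloc}
\end{equation}
Disturbances are bounded measurable functions of time, and differential relations are understood almost everywhere.

A \emph{reference} is a smooth solution $(x_d,v_d,R_d,\omega_d)$ of the undisturbed model on $t\ge0$, with inputs $f_d,u_d$ and rotor forces $f_{i,d}$. Two classes are considered.
\begin{enumerate}
\item[(R1)] $\inf f_d>0$, and $f_d$, $\dot f_d$, $\omega_d$, $\dot\omega_d$ are bounded.
\item[(R2)] $f_d\ge0$, and $f_d$, $v_d$, $\omega_d$ are bounded.
\end{enumerate}
Both classes allow inverted flight. The initial time $t_0\ge0$ is arbitrary, and no constant below depends on it.

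\section{Quadrotor Tracking Controls}

The design has two modes.
\begin{itemize}
\item \emph{Attitude Control Mode}: the attitude follows $R_d$, up to a commanded offset.
\item \emph{Position Control Mode}: the offset and the thrust are generated from the position and velocity errors.
\end{itemize}
The attitude loop is built so that the states from which it fails are the same for every admissible offset command. The position loop then has no influence on them.

\subsection{Attitude Control Mode (ACM)}

\subsubsection{Attitude tracking errors}
Let
\begin{equation}
Q=R_d^TR,\qquad w=\omega-Q^T\omega_d,\qquad \alpha=\n{Q-I}+\n{w}.\label{errors}
\end{equation}
For any $\nu\in\R^3$, the moment
\begin{equation}
u=\omega\times J\omega+J\big(\nu-S(\omega)Q^T\omega_d+Q^T\dot\omega_d\big)\label{moment}
\end{equation}
turns \eqref{rot} into
\begin{equation}
\dot Q=QS(w),\qquad \dot w=\nu+d_R,\label{att}
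\end{equation}
where $d_R=J^{-1}\delta_R$.

Let $q=[q_0;q_v]$ be a unit quaternion of $Q$. For a gain $k\ge36$, define the surface variable $s\in\R^4$ and the scaled rate $b$ by
\begin{equation}
s=\begin{bmatrix}s_0\\ s_v\end{bmatrix}=q+\frac{\Gamma w}{2k},\qquad
\Gamma=\Gamma(q)=\begin{bmatrix}-q_v^T\\ q_0I+S(q_v)\end{bmatrix},\qquad
b=\frac{\n w}{2k}.\label{surf}
\end{equation}
Two subsets of $\mathrm{SO}(3)\times\R^3$ are used throughout:
\begin{equation}
\Sigma=\{s_0=0\}=\{q_v^Tw=2kq_0\},\qquad
\K=\{\n{s_v}\le3|s_0|,\ b\le4\}.\label{sets}
\end{equation}
Off $\Sigma$, put
\begin{equation}
\xi=s_v/s_0,\qquad \Lambda=\n s/|s_0|=\sqrt{1+\n\xi^2},\label{xi}
\end{equation}
and write $\Lambda_0$ for the value of $\Lambda$ at $t_0$. The objects in \eqref{sets} and \eqref{xi} do not depend on the sign of $q$.

An offset command is a Rodrigues vector $r\in\R^3$. With $\rho=[1;r]$, it stands for the rotation $Q_r$ whose quaternion is $\rho/\n\rho$. The error relative to this command is measured by
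\begin{equation}
E=\varphi+2\n{\xi-r},\qquad \varphi=\arctan b.\label{E}
\end{equation}
Elementary properties of these quantities are collected in Proposition~1, Appendix~\ref{appA}.

\subsubsection{Attitude tracking controller}
The moment is \eqref{moment} with
\begin{equation}
\nu=2k^2s_0\Gamma^T\rho-k(1+\zeta)w,\qquad \zeta=s_0\,q^T\rho+b^2.\label{nu}
\end{equation}
This is a polynomial in $(q,w,r)$ that is even in $q$. It is therefore a smooth function of $(Q,w,r)$, and no quaternion sign has to be stored.

\textbf{Proposition 3.}
Consider \eqref{att}, \eqref{nu}, where $k\ge36$, $r(t)$ is locally Lipschitz, $\n r\le5/2$ and $\n{d_R}\le k$.
\begin{enumerate}[(i)]
\item Every solution satisfies
\begin{equation}
\n{w(t)}\le\max\{\n{w(t_0)},6k\},\qquad
\int_{\{t\ge t_0:\,b>4\}}b^3\,dt\le\frac{4b(t_0)}{k}.\label{rate}
\end{equation}
\item If $d_R=0$, then $\Sigma$ is invariant, and off $\Sigma$ one has $\dot\xi=k(r-\xi)$.
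\item A solution that starts off $\Sigma$, with $\n{d_R}\le k/\Lambda_0$, never meets $\Sigma$. It first lies in $\K$ at a time
\begin{equation}
t_1\le t_0+\frac{12}{k}\ln(2\Lambda_0),\label{t1}
\end{equation}
and for $t\ge t_1$ it stays in $\K$ and satisfies
\begin{equation}
\dot E\le-\frac k2E+2\n{\dot r}+\frac{11}{k}\n{d_R}.\label{Edot}
\end{equation}
\end{enumerate}

\textbf{Proof.} See Appendix~\ref{appB}.

With $r=0$ and $d_R=0$, this gives exponential attitude tracking from exactly the states off $\Sigma$.
In terms of the customary errors $\Psi=\frac12\mathrm{tr}[I-Q]=2\n{q_v}^2$ and $e_R=\frac12S^{-1}(Q-Q^T)=2q_0q_v$, a state with $\Psi<2$ lies on $\Sigma$ if and only if
\begin{equation}
e_R^Tw=2k(2-\Psi).
\end{equation}
A state with $\Psi=2$ lies on $\Sigma$ if and only if $w$ is orthogonal to the axis of $Q$.
For $w=0$ and $\Psi<2$, one has $\Lambda=(1-\Psi/2)^{-1/2}$.

\subsection{Position Control Mode (PCM)}

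\subsubsection{Position tracking errors}
Let $e_x=x-x_d$, $e_v=v-v_d$ and $p=[e_x;e_v]$. For gains $k_x,k_v,a>0$, the position surface and the feedback force of \cite{Ramp} are
\begin{equation}
s_x=k_xe_x+k_ve_v,\qquad Kp=m\frac{k_x}{k_v}e_v+as_x.
\end{equation}
A fully actuated vehicle could add $-Kp$ to the reference force. Its error $p_L$ would solve
\begin{equation}
\dot p_L=Hp_L+Bd_x,\qquad p_L(t_0)=p(t_0),\label{ideal}
\end{equation}
where $d_x=\delta_x/m$, $B=[0;I]$ and $Hp=[e_v;-Kp/m]$. The eigenvalues of $H$ are $-k_x/k_v$ and $-ak_v/m$.

In the frame $R_d$, and in units of $f_d$, the force demanded by this ideal loop is $e_3+y$, where
\begin{equation}
y=-R_d^TKp/f_d.\label{y}
\end{equation}
The vector $e_3+y$ can vanish or point along $-e_3$. It is therefore replaced by a circle of vectors centered on it. Fix $\sigma\in(0,1)$ and set
\begin{gather}
T(y,\theta)=e_3+y+A(y)n(\theta),\qquad n(\theta)=[\cos\theta;\sin\theta;0],\label{T}\\
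A(y)=\kappa\big(\sqrt{1+\n y^2}-1\big),\qquad \kappa=\frac{1+2\sigma}{\sqrt{1+\sigma^2}-1}.
\end{gather}
The thrust factor and the attitude offset are
\begin{equation}
\gamma=\n T,\qquad r=\frac{e_3\times T}{\n T+e_3^TT}.\label{gr}
\end{equation}
By Proposition~2 in Appendix~\ref{appA}, both are smooth for all $(y,\theta)$, with $\gamma\ge1-\sigma$, $\n r<5/2$ and $\gamma Q_re_3=T$.
The radius $A(y)$ is of second order at $y=0$, so the modulation is absent from the linearization about the reference.

\subsubsection{Position tracking controller}
For a frequency $\Omega>0$, evaluate \eqref{gr} at $y$ from \eqref{y} and at $\theta=\Omega t$, and apply
\begin{equation}
f=\gamma f_d,\qquad u\ \text{given by \eqref{moment} and \eqref{nu}}.\label{ctrl}
\end{equation}
The main result follows.

\textbf{Proposition 4.}
Let the reference satisfy (R1). Take any $k_x,k_v,a>0$, any $\sigma,\eps\in(0,1)$, and any
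\begin{equation}
0<\lambda<\min\{k_x/k_v,\ ak_v/m\}.\label{lam}
\end{equation}
There are constants $\Omega_*\ge6$ and $C$ such that, for all $\Omega\ge\Omega_*$ and $k\ge\Omega^2$, the controller \eqref{ctrl} has the following properties.
\begin{enumerate}[(i)]
\item It is a smooth function of time and of the state on the whole state space, and
\begin{equation}
(1-\sigma)f_d\le f\le f_d+C\n p,\qquad \n u\le Ck^2(1+b)^3.\label{inputs}
\end{equation}
\item If $d_x=d_R=0$, every solution exists for all $t\ge t_0$. It satisfies $\n p+\alpha\to0$ if and only if its initial error $(p,Q,w)$ belongs to
\begin{equation}
\R^6\times\big((\mathrm{SO}(3)\times\R^3)\setminus\Sigma\big).\label{roa}
\end{equation}
\item Let the initial error belong to \eqref{roa}. Suppose that $\n{d_R}\le k/\Lambda_0$ and $\n{d_x}+\n{d_R}\le\bar d$, where $\bar d\ge0$ is arbitrary. Put
\[
W(t)=e^{-\lambda(t-t_0)}\big(\n{p(t_0)}+\alpha(t_0)\big)+\bar d.
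\]
Then the solution exists for all $t\ge t_0$, and
\begin{align}
\n{p(t)}+\alpha(t)&\le Ck\,\Lambda_0^{\eps}\,W(t),\label{main1}\\
\n{p(t)-p_L(t)}&\le\eps\,\Lambda_0^{\eps}\,W(t).\label{main2}
\end{align}
\end{enumerate}

\textbf{Proof.} See Appendix~\ref{appC}.

The set \eqref{roa} is open, dense and of full measure.
Since $Q$ and $w$ are measured from the reference, neither $\Sigma$ nor $\Lambda_0$ involves $x$ or $v$.
The position gains are free, so any rate $\lambda$ can be prescribed.
Nearness to $\Sigma$ costs only the factor $\Lambda_0^\eps$, whose exponent can be made as small as desired.
The bounds \eqref{rate} and \eqref{inputs} on the angular velocity and the moment are also independent of position.
Finally, the controller never differentiates $r$, so it needs none of the acceleration and jerk feedback identified in \cite{Lopez} as a drawback of cascaded geometric control.

A positive total thrust does not ensure positive rotor forces, because of the moment term in \eqref{alloc}.
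That term can be controlled by slowing the whole loop down, since the moment bound does not grow with $p$.
For a time scale $\mu>0$, replace the definitions of $Q$, $w$, $y$ and $\theta$ by
\begin{equation}
Q=RR_d^T,\quad w=\frac{R_d(\omega-\omega_d)}{\mu},\quad
y=-\frac{\mu^2e_x+2\mu e_v}{g},\quad \theta=\mu\Omega t.\label{slowerr}
\end{equation}
Compute $b,\Sigma,\Lambda,\gamma,r,\nu$ from these as before.
Fix a smooth function $\chi$ with $0\le\chi(b)\le b^3$, such that $\chi(b)=0$ for $b\le4$ and $\chi(b)=b^3$ for $b\ge5$. Apply the smooth feedback
\begin{equation}
f=\gamma f_d+mg\chi(b),\qquad
u=\omega\times J\omega+J\big(\dot\omega_d-\omega_d\times\omega+\mu^2R_d^T\nu\big).\label{slow}
\end{equation}

\textbf{Proposition 5.}
Let the reference satisfy (R2), and let $\delta_R=0$. For every margin $f_*>0$ and every $\eps\in(0,1)$, there are $\sigma,\Omega,k,\mu$ and $C$ for which \eqref{slow} has the following properties.
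\begin{enumerate}[(i)]
\item At every time and every state, $f_i\ge f_{i,d}-f_*$ for $i=1,\dots,4$.
\item If $\delta_x=0$, the region of attraction is exactly \eqref{roa}, with $Q,w$ as in \eqref{slowerr}.
\item From this region, and for every bounded $\delta_x$, the error $z=\n p+\n{R-R_d}+\n{\omega-\omega_d}$ satisfies, for all $t\ge t_0$,
\begin{equation}
z(t)\le C\Lambda_0^\eps\Big(e^{-\mu(t-t_0)/2}z(t_0)+\sup\n{\delta_x}\Big).
\end{equation}
\end{enumerate}

\textbf{Proof.} See Appendix~\ref{appD}.

If the reference rotor forces stay away from zero, a sufficiently small $f_*$ makes all four rotor forces positive everywhere. The rate $\mu/2$ is then determined by the construction and may be small.

\section{Results}

The assessment in this section is analytical; no simulations are reported.

\subsection{Geometric controller comparison}

The region in \cite[Prop.~4]{Ramp} requires $\Psi(R,R_x)<\psi_p<1$, where the attitude error function is measured from a command $R_x$ whose third column is the direction of $U=f_dR_de_3-Kp$. This condition restricts the position implicitly.

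Consider a hover reference, and a vehicle at rest in the reference attitude at a height $e_{x,3}$ directly above the set point. Then $U=(mg-ak_xe_{x,3})e_3$.
At $e_{x,3}=mg/(ak_x)$ the command $R_x$ is undefined, and at every greater height $\Psi(R,R_x)=2$.
For the two gain sets simulated in \cite{Ramp}, this height is about $2.6$\,cm and $1.9$\,m.
Such states are covered neither by the stability result nor by the attractiveness result of \cite{Ramp}.
For the controller \eqref{ctrl} they all have $\Lambda_0=1$ and $\alpha(t_0)=0$. Without disturbances, \eqref{main2} gives, at every height,
\[
\n{p(t)-p_L(t)}\le\eps e^{-\lambda(t-t_0)}\n{p(t_0)}.
\]

The improvement has costs. The feedback contains a clock, and it commands a coning motion while the position error is large. The sufficient values of $\Omega$ and $k$ are high and have not been optimized.
Condition (R1) also contains derivative bounds that \cite{Ramp} does not impose, although it concerns the reference alone, whereas $U\ne0$ is an assumption on the closed-loop solution.

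\subsection{Limits on further improvement}

The exceptional hypersurface, the unbounded thrust and the clock each answer to an obstruction. Part (i) below is the argument of \cite{Bhat}, and part (iii) is in the spirit of \cite{Brockett}.

\textbf{Proposition 6.}
Let the reference be a hover equilibrium, and let the disturbances vanish unless stated otherwise.
\begin{enumerate}[(i)]
\item Suppose that a smooth, possibly time-varying, state feedback makes hover uniformly stable. Then the set of initial states that do not converge to hover is nonempty, and is not contained in a closed submanifold of codimension two or more.
\item Suppose that a motion starting at rest satisfies $\n{e_x(t)}\le Me^{-\lambda t}\n{e_x(0)}$, with $M\ge1$ and $\lambda>0$. Then $\sup|f|\ge m\n{e_x(0)}/t_*^2-mg$, where $t_*=\lambda^{-1}\ln(2M)$.
\item Suppose that a smooth time-invariant state feedback with $f>0$ makes hover asymptotically stable, with region of attraction $\mathcal B$. Under the constant force $\delta_x=mge_3$, it is impossible for all solutions starting in $\mathcal B$ to stay in $\mathcal B$ for all $t\ge0$ and to remain eventually in one compact subset of $\mathcal B$.
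\end{enumerate}

\textbf{Proof.} See Appendix~\ref{appD}.

Thus $\Sigma$ has the least dimension possible for an exceptional submanifold, and the linear growth of $f$ in \eqref{inputs} has the least possible order.
The controller \eqref{ctrl} does have the property excluded in (iii), by Proposition~3(iii) and by \eqref{main1} restarted at $t_1$. Hence no smooth time-invariant state feedback with positive thrust can match all of its guarantees.

\section{Conclusion and Future Work}

An attitude law whose exceptional set does not depend on its command was combined with a thrust command that is never singular.
For references satisfying (R1), high gains and no upper actuator limit, this gave an exact region of attraction and an exponential estimate that are both independent of position and velocity.
For references satisfying (R2) with a positive rotor margin, the same was achieved at a small rate with four positive rotor forces.

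Combining positive rotor forces with an arbitrarily prescribed rate remains open here, as does finding gain thresholds small enough for flight tests.

\appendices

\section{}\label{appA}

This appendix gives the properties of the attitude errors and of the thrust command. The following quaternion identities are used:
\begin{equation}
\Gamma^T\Gamma=I,\quad \Gamma^Tq=0,\quad \Gamma\Gamma^T=I-qq^T,\quad
\dot q=\tfrac12\Gamma w,\quad \dot\Gamma w=-\tfrac12\n w^2q.\label{quat}
\end{equation}
They imply $q^Ts=1$ and $\n s^2=1+b^2$. In particular, $|s_0|\ge1/\Lambda$ off $\Sigma$.

\textbf{Proposition 1.}
\begin{enumerate}[(i)]
\item $\Sigma$ is a closed smooth hypersurface. The set $\K$ is compact, is disjoint from $\Sigma$, and contains $\{\alpha<1\}$.
\item Off $\Sigma$, $\n{Q-Q_r}\le2E$ and $\n{Q-I}\le2E+2\n r$.
\item On $\K$, if $\n r\le5/2$, then $E\le13$, $\n w\le8kE$ and $E\le5\alpha+2\n r$.
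\end{enumerate}

\textbf{Proof of Proposition 1.}
If two unit quaternions are at spherical distance $\vartheta$, their rotation matrices differ in norm by $2|\sin\vartheta|$. In particular $\n{Q-I}=2\n{q_v}$, and so
\begin{equation}
\n{s_v}\le\n{q_v}+b\le\alpha/2.\label{sv}
\end{equation}

(i) On $\Sigma$ one has $q_v\neq0$, since otherwise $s_0=\pm1$. Hence $\partial s_0/\partial w=-q_v^T/(2k)\ne0$ there.
The set $\K$ is closed and bounded, and it misses $\Sigma$ because $s\ne0$.
If $\alpha<1$, then $b<1/2$ and $\n{s_v}<1/2$. Since $\n s\ge1$, also $|s_0|>1/2$, so the state is in $\K$.

(ii) Choose the sign of $q$ so that $s_0>0$. The angle between $q$ and $s$ is $\varphi$.
The angle between $s=s_0[1;\xi]$ and $\rho=[1;r]$ is at most $\n{\xi-r}$, because radial projection onto the unit sphere does not lengthen curves lying outside the open unit ball.
This gives the first bound. The second follows from $\n{Q_r-I}\le2\n r$.

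(iii) On $\K$, $E\le\pi/2+2(3+5/2)<13$.
Concavity of $\arctan$ and $\arctan4>1$ give $b\le4\varphi$, so $\n w\le8kE$.
Finally, $\Lambda\le\sqrt{10}$ and \eqref{sv} give $\n\xi\le2\alpha$, while $\varphi\le b\le\alpha/2$. $\blacksquare$

\textbf{Proposition 2.}
The functions \eqref{gr} are smooth in $(y,\theta)\in\R^3\times\R$, and
\begin{gather}
\gamma Q_re_3=T,\qquad \gamma\ge1-\sigma,\qquad \n r\le1+\sqrt2,\\
|\gamma-1|\le(1+\kappa)\n y,\qquad \gamma\n r\le4(1+\kappa)\n y.\label{Tsize}
\end{gather}
There is an absolute constant $c_0$ such that, along every locally Lipschitz curve $(y,\theta)$,
\begin{equation}
\n{\dot T}\le(1+\kappa)\n{\dot y}+\kappa\n y|\dot\theta|,\qquad
|\dot\gamma|\le\n{\dot T},\qquad \gamma\n{\dot r}\le c_0\n{\dot T}.\label{Tdot}
\end{equation}

\textbf{Proof of Proposition 2.}
Write $T=[T_h;T_3]$ with $T_h\in\R^2$. If $\n y\le\sigma$, then $T_3\ge1-\sigma$.
If $\n y\ge\sigma$, convexity of $A$ in $\n y$ and $A(0)=0$ give
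$A(y)\ge(1+2\sigma)\n y/\sigma\ge1+2\n y$. Hence $\n{T_h}\ge1+\n y\ge|T_3|$.
In both cases $\gamma\ge1-\sigma$, and the angle $\vartheta$ between $T$ and $e_3$ is at most $3\pi/4$.

It follows that $\gamma+T_3\ge\gamma/4$, so \eqref{gr} is smooth.
The vector $r$ points along $e_3\times T$ and has length $\tan(\vartheta/2)\le1+\sqrt2$. Thus $Q_r$ turns $e_3$ into $T/\gamma$.

The function $A$ is $\kappa$-Lipschitz and vanishes at $0$, so $\n{T-e_3}\le(1+\kappa)\n y$. Together with $\gamma\n r\le4\n{T_h}$, this gives \eqref{Tsize}.
The first two bounds in \eqref{Tdot} follow by differentiation.
For the third, the map $T\mapsto r$ is homogeneous of degree zero. Its derivative is therefore homogeneous of degree $-1$, and it is bounded on the compact set $\{\n T=1,\ \vartheta\le3\pi/4\}$. $\blacksquare$

\section{}\label{appB}

\textbf{Proof of Proposition 3.}
Along a solution, $q$ is chosen continuously. The norm of a locally Lipschitz function has derivative zero at almost every time at which it vanishes. The differential inequalities below therefore need checking only where the norm concerned is positive.
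\begin{enumerate}[(a)]
\item \emph{Surface dynamics:}
By \eqref{surf} and \eqref{quat},
$\dot s=\frac12\Gamma w-kb^2q+\Gamma\dot w/(2k)$.
By \eqref{nu},
$\Gamma\nu/(2k)=ks_0(I-qq^T)\rho-\frac12(1+\zeta)\Gamma w$.
Combining these,
\begin{equation}
\dot s=k(s_0\rho-\zeta s)+\frac{\Gamma d_R}{2k}.
\end{equation}
If $d_R=0$, then $\dot s_0=k(1-\zeta)s_0$, so $\Sigma$ is invariant.
Off $\Sigma$, $\dot\xi=[-\xi,\ I]\,\dot s/s_0$. The matrix $[-\xi,\ I]$ annihilates $s$ and has norm $\Lambda$. Hence
\begin{equation}
\n{\dot\xi-k(r-\xi)}\le\frac{\Lambda^2\n{d_R}}{2k}.\label{xidot}
\end{equation}
This proves (ii).

\item \emph{Boundedness of $w$:}
For $w\ne0$, put $s^\perp=\Gamma w/\n w-bq$. Then $s^Ts^\perp=0$ and $\n{s^\perp}=\n s$, and \eqref{nu} gives
\begin{equation}
\dot b\le ks_0\rho^Ts^\perp-k(1+b^2)b+\frac{\n{d_R}}{2k}.\label{bdot}
\end{equation}
Here $s_0\rho^Ts^\perp\le(1+b^2)\n\rho$, with $\n\rho<2.7$, and the last term is at most $1/2\le0.3k$. Thus
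\[
\dot b\le k(1+b^2)(3-b).
\]
So $b\le\max\{b(t_0),3\}$, solutions exist for all $t\ge t_0$, and $\{b\le4\}$ is forward invariant.
While $b>4$, one has $\dot b\le-kb^3/4$, and integration completes the proof of (i).
Also $\dot\varphi\le-k$ while $b>4$, so $b\le4$ from time $t_0+\pi/(2k)$ on.

\item \emph{Entry into $\K$:}
Assume $\n{d_R}\le k/\Lambda_0$. Where $3\le\n\xi\le4\Lambda_0$, one has $\Lambda^2\le\frac{10}{9}\n\xi^2$, so the right side of \eqref{xidot} is at most $3\n\xi$. There, since $k\ge36$,
\[
\frac{d}{dt}\n\xi\le k\Big(\frac52-\n\xi\Big)+3\n\xi\le-\frac{k}{12}\n\xi.
\]
As $\n{\xi(t_0)}<\Lambda_0$, it follows that
$\n{\xi(t)}\le\max\{3,\Lambda_0e^{-k(t-t_0)/12}\}$, and that $\n\xi\le3$ persists once it holds.
Since $|s_0|\ge1/\Lambda$, the solution cannot reach $\Sigma$.
With (b) and $\pi/2<12\ln2$, this proves \eqref{t1} and shows that the solution stays in $\K$.

\item \emph{Exponential decay in $\K$:}
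Since $s^Ts^\perp=0$ and $s_0\rho-s=s_0[0;r-\xi]$, one has
$s_0\rho^Ts^\perp\le(1+b^2)\n{\xi-r}$.
Use this in \eqref{bdot} together with $b\ge\varphi$, and use $\Lambda^2\le10$ in \eqref{xidot}. The result is
\begin{align*}
\dot\varphi&\le k\n{\xi-r}-k\varphi+\n{d_R}/(2k),\\
\tfrac{d}{dt}\n{\xi-r}&\le-k\n{\xi-r}+\n{\dot r}+5\n{d_R}/k.
\end{align*}
The first inequality plus twice the second gives \eqref{Edot}. $\blacksquare$
\end{enumerate}

\section{}\label{appC}

Propositions 4 and 5 are both deduced from a statement about the system
\begin{equation}
\dot p=Hp+G(\gamma Qe_3-e_3-y)+B\big[(\gamma Q-I)\dot h+\beta+d_x\big],\qquad y=Lp,\label{core}
\end{equation}
coupled with \eqref{att} and \eqref{nu}, where $\gamma$ and $r$ are evaluated at $(y,\Omega t)$.
Here $H$ is constant, while $G(t)\in\R^{6\times3}$, $L(t)\in\R^{3\times6}$, $h(t)\in\R^3$ and $\beta(t,Q,w)\in\R^3$ are smooth. For some $D\ge1$ and $\lambda'>\lambda>0$, assume that for all $t\ge0$
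\begin{equation}
\begin{gathered}
\n{e^{Ht}}\le De^{-\lambda't},\qquad
\n H,\ \n G,\ \n{\dot G},\ \n L,\ \n{\dot L},\ \n{\dot h}\le D,\\
\n h\le\frac1{k\Omega},\qquad \n\beta\le b^3,\qquad \beta=0\ \text{ when } b\le4.
\end{gathered}\label{hyp}
\end{equation}

\textbf{Proposition A.}
Let $\sigma,\eps\in(0,1)$. There are $\Omega_*\ge6$ and $C$, depending only on $D,\lambda,\lambda',\sigma,\eps$, with the following property. Whenever $\Omega\ge\Omega_*$, $k\ge\Omega^2$ and \eqref{hyp} holds, statements (ii) and (iii) of Proposition~4 hold for this system.

\textbf{Proof of Proposition A.}
In this proof, $C$ denotes constants that depend only on $D,\lambda,\lambda',\sigma$ and may change from line to line. The threshold $\Omega_*$ is increased finitely many times, and $k\ge8\lambda$ is assumed.
It suffices to treat $\bar d>0$, since the case $\bar d=0$ follows by letting $\bar d\downarrow0$.
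\begin{enumerate}[(a)]
\item \emph{Existence of solutions:}
By \eqref{Tsize}, $\n{\gamma Q-I}\le C\n p+\n{Q-I}$. Hence
\begin{equation}
\n{\dot p}\le C\big(\n p+\n{Q-I}\big)+\n\beta+\bar d.\label{crude}
\end{equation}
Along a solution, $r$ is locally Lipschitz and $\n r<5/2$. So \eqref{rate} applies on each compact subinterval of the interval of existence, and it bounds $w$ and $\beta$.
Then \eqref{crude} excludes finite escape, also for solutions starting on $\Sigma$.

In (b)--(f), the solution satisfies the hypotheses of Proposition~4(iii), and $t_1$ is the entry time from Proposition~3(iii).

\item \emph{Attitude error weighted by the thrust:}
For $t\ge t_1$ the attitude state is in $\K$, so $\beta=0$. Define $Y=\gamma E$. Propositions 1 and 2 give
\begin{equation}
\n{Q-I}+\n{\gamma Q-I}\le C(\n p+Y),\qquad \gamma\n w\le8kY.\label{QY}
\end{equation}
With \eqref{crude} and \eqref{Tdot}, this yields
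\begin{equation}
\n{\dot p}\le C(\n p+Y+\bar d),\qquad \n{\dot T}\le C(\Omega\n p+Y+\bar d).\label{pT}
\end{equation}
By \eqref{Edot} and $E\le13$,
\[
\dot Y\le-\frac k2Y+13|\dot\gamma|+2\gamma\n{\dot r}+11\gamma\frac{\n{d_R}}{k}.
\]
The two middle terms are at most $C\n{\dot T}$, by \eqref{Tdot}.
The last term is at most $C(\bar d+\n p)$, because $\gamma\le1+C\n p$ and $\n{d_R}/k\le\min\{1,\bar d\}$.
For large $\Omega_*$, therefore,
\begin{equation}
\dot Y\le-\frac k4Y+C(\Omega\n p+\bar d).\label{Ydot}
\end{equation}
This inequality is linear and holds for $p$ of any size.

\item \emph{Position error dynamics:}
By Proposition~2,
\[
\gamma Qe_3-e_3-y=\gamma(Q-Q_r)e_3+A(y)n(\Omega t),
\]
and the first term on the right has norm at most $2Y$. The second term, and the term in $\dot h$, are removed from \eqref{core} by the corrector
\[
c=\Omega^{-1}A(y)\,G\,n(\Omega t-\pi/2)+B(\gamma Q-I)h.
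\]
For $t\ge t_1$, \eqref{QY} gives
\begin{equation}
\n c\le C\Omega^{-1}(\n p+Y).\label{c}
\end{equation}
Differentiation gives
\[
\dot c-A(y)Gn(\Omega t)-B(\gamma Q-I)\dot h
=\Omega^{-1}\frac{d(A(y)G)}{dt}\,n(\Omega t-\pi/2)+B\big(\dot\gamma Q+\gamma QS(w)\big)h.
\]
By \eqref{QY}, \eqref{pT} and $k\ge\Omega$, the right side has norm at most
\[
C\Omega^{-1}(\n p+\n{\dot p})+\frac{\n{\dot T}+8kY}{k\Omega}\le C\Omega^{-1}(\n p+Y+\bar d).
\]
Consequently,
\begin{equation}
\frac{d}{dt}(p-c)=H(p-c)+Bd_x+\eta,\qquad
\n\eta\le CY+C\Omega^{-1}(\n p+\bar d).\label{avg}
\end{equation}

\item \emph{Estimate after $t_1$:}
Put $Z_1=\n{p(t_1)}+Y(t_1)$ and $W_1(t)=e^{-\lambda(t-t_1)}Z_1+\bar d$. Note that $W_1(\tau)\le e^{\lambda(t-\tau)}W_1(t)$ for $\tau\le t$.
Fix $t_2>t_1$, and let $P$ be the maximum of $\n p/W_1$ on $[t_1,t_2]$.
Integrating \eqref{Ydot}, and using $k\ge8\lambda$ and $\Omega/k\le\Omega^{-1}$, gives on this interval
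\begin{equation}
Y(t)\le e^{-k(t-t_1)/4}Z_1+C\Omega^{-1}(P+1)W_1(t).\label{Y}
\end{equation}
Let $p_1$ solve $\dot p_1=Hp_1+Bd_x$ with $p_1(t_1)=p(t_1)$. Then $\n{p_1}\le CW_1$, and by \eqref{avg},
\[
p(t)-p_1(t)=c(t)-e^{H(t-t_1)}c(t_1)+\int_{t_1}^te^{H(t-\tau)}\eta(\tau)\,d\tau.
\]
Insert \eqref{c}, \eqref{avg} and \eqref{Y}, and use
\[
\int_{t_1}^te^{-\lambda'(t-\tau)}W_1(\tau)\,d\tau\le\frac{W_1(t)}{\lambda'-\lambda},\qquad
\int_{t_1}^te^{-\lambda'(t-\tau)}e^{-k(\tau-t_1)/4}\,d\tau\le\frac8ke^{-\lambda(t-t_1)}.
\]
This gives $\n{p-p_1}\le C\Omega^{-1}(P+1)W_1$, and hence $P\le C+C\Omega^{-1}(P+1)$.
For large $\Omega_*$ it follows that $P\le C$, independently of $t_2$. Thus, for all $t\ge t_1$,
\begin{equation}
\n p+Y\le CW_1,\qquad \n{p-p_1}\le C\Omega^{-1}W_1,\qquad \alpha\le CkW_1,\label{after}
\end{equation}
where the last bound uses \eqref{QY}.

\item \emph{Estimate before $t_1$:}
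Put $Z_0=\n{p(t_0)}+\alpha(t_0)$ and $\Delta=t_1-t_0$.
Suppose first that $\Delta>0$. The initial state is then outside $\K$, so $Z_0\ge1$ by Proposition~1(i).
Hence $\n{Q-I}\le2Z_0$, and \eqref{rate} gives $\int\n\beta\,dt\le Z_0/k$.
Gronwall's inequality, applied to \eqref{crude}, yields on $[t_0,t_1]$
\[
\n{p(t)-p(t_0)}\le C(\Delta+1/k)e^{C\Delta}(Z_0+\bar d).
\]
The same bound holds for $\n{p_L(t)-p(t_0)}$. On this interval $Z_0+\bar d\le e^{\lambda\Delta}W(t)$. So there is $C_1\ge\lambda$, depending only on $D,\lambda,\lambda',\sigma$, with
\[
\n{p-p_L}\le C_1(\Delta+1/k)e^{C_1\Delta}W.
\]
Let $\ell=\ln(2\Lambda_0)$ and take $\Omega_*\ge48C_1/\eps$. By \eqref{t1},
\[
e^{C_1\Delta}\le e^{\eps\ell/2},\qquad
\Delta+\frac1k\le\frac{12(1+\ell)}{k}\le\frac{24}{\eps k}e^{\eps\ell/2}.
\]
Since $e^{\eps\ell}\le2\Lambda_0^\eps$ and $k\ge\Omega^2$, it follows on $[t_0,t_1]$ that $1\le Z_0\le2\Lambda_0^\eps W$ and
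\begin{equation}
\n{p-p_L}\le\Omega^{-1}\Lambda_0^\eps W,\qquad \alpha\le18k\Lambda_0^\eps W.\label{before}
\end{equation}
The second bound uses $\alpha\le2+Z_0+6k\le9kZ_0$, which follows from \eqref{rate}.
Moreover, $\n{p_L}\le CW$ and $Y(t_1)\le13\gamma(t_1)\le C(1+\n{p(t_1)})$. Therefore
\begin{equation}
Z_1\le C\Lambda_0^\eps W(t_1).\label{Z1}
\end{equation}

If $\Delta=0$, then \eqref{before} is trivial. In that case Propositions 1(iii) and 2 give $Y\le E+13|\gamma-1|\le CZ_0$ at $t_0$, so \eqref{Z1} holds as well.

\item \emph{Exponential stability:}
For $t\ge t_1$ one has $e^{-\lambda(t-t_1)}W(t_1)\le W(t)$. So \eqref{Z1} gives $W_1\le C\Lambda_0^\eps W$, and \eqref{before} gives
\[
\n{p_1(t)-p_L(t)}=\n{e^{H(t-t_1)}(p-p_L)(t_1)}\le D\Omega^{-1}\Lambda_0^\eps W(t).
\]
Combining these with \eqref{after} and \eqref{before}, for all $t\ge t_0$,
\[
\n{p-p_L}\le C\Omega^{-1}\Lambda_0^\eps W,\qquad \alpha\le Ck\Lambda_0^\eps W.
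\]
Taking $\Omega_*\ge C/\eps$ proves \eqref{main2}. Then \eqref{main1} follows from $\n{p_L}\le CW$.

\item \emph{Exact region of attraction:}
Let $d_x=d_R=0$. Solutions starting off $\Sigma$ converge, by \eqref{main1}.
Solutions starting on $\Sigma$ stay there, by Proposition~3(ii). They have $\alpha\ge1$ at all times, by Proposition~1(i). $\blacksquare$
\end{enumerate}

\textbf{Proof of Proposition 4.}
Smoothness and the bounds on $f$ follow from Proposition~2 and \eqref{y}.
Since $|s_0|\le1+b$ and $\n\rho\le3$, \eqref{nu} gives
\begin{equation}
\n\nu\le6k^2(1+b)^3.\label{nub}
\end{equation}
Under (R1), the other terms of \eqref{moment} are bounded by a constant times $1+\n w^2$. This proves (i).

By \eqref{trans} and \eqref{ctrl}, $m\dot e_v=f_dR_d(\gamma Qe_3-e_3)+\delta_x$. The position error therefore obeys \eqref{core}, with $H$ as in \eqref{ideal} and
\[
G=\frac{f_d}{m}BR_d,\qquad L=-\frac{R_d^TK}{f_d},\qquad h=\beta=0.
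\]
Choose $\lambda'$ strictly between $\lambda$ and the minimum in \eqref{lam}. By (R1), \eqref{hyp} holds with a constant $D$ independent of $k$ and $\Omega$. Proposition~A gives (ii) and (iii). $\blacksquare$

\section{}\label{appD}

\textbf{Proof of Proposition 5.}
Choose $\sigma\in(0,1)$ with $\sigma\sup f_d\le2f_*$.
\begin{enumerate}[(a)]
\item \emph{Error dynamics in slow time:}
Let $\tau=\mu t$ and $\tilde\omega=\omega-\omega_d$. From \eqref{slowerr} and \eqref{slow},
\[
\dot Q=QS(R_d\tilde\omega),\qquad
\frac{d}{dt}(R_d\tilde\omega)=R_d(\omega_d\times\omega+\dot\omega-\dot\omega_d)=\mu^2\nu.
\]
Thus $(Q,w)$ obeys \eqref{att} in the time $\tau$, with $d_R=0$.
Since $f_dR_de_3=m(ge_3+\dot v_d)$ and $R=QR_d$,
\[
\dot e_v/g=(\gamma Q-I)(e_3+\dot v_d/g)+\chi(b)Re_3+\delta_x/(mg).
\]
Hence the scaled error $[\mu^2e_x/g;\ \mu e_v/g]$ obeys \eqref{core} in the time $\tau$, with
\[
H=\begin{bmatrix}0&I\\-I&-2I\end{bmatrix},\quad G=B,\quad L=[-I,\ -2I],\quad
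h=\frac{\mu v_d}{g},\quad \beta=\chi(b)Re_3,\quad d_x=\frac{\delta_x}{mg}.
\]

\item \emph{Exponential stability:}
The only eigenvalue of $H$ is $-1$, so take $\lambda=1/2$ and $\lambda'=3/4$.
The derivative $dh/d\tau=\dot v_d/g$ is bounded independently of $\mu$, because $f_d$ is bounded. So $D$ and $\Omega_*$ can be chosen independently of $\mu$.
Fix $\Omega=\Omega_*$ and $k=\Omega^2$. Then \eqref{hyp} holds whenever $\mu k\Omega\sup\n{v_d}\le g$.
For each such $\mu$, the size of the scaled error is equivalent to $z$, and Proposition~A gives (ii) and (iii).

\item \emph{Rotor forces:}
From \eqref{slow},
\[
u-u_d=\omega\times J\omega-\omega_d\times J\omega_d-J(\omega_d\times\tilde\omega)+\mu^2JR_d^T\nu.
\]
Since $\omega_d$ is bounded, the norm of this vector is at most a constant times $\n{\tilde\omega}+\n{\tilde\omega}^2+\mu^2\n\nu$.
Now $\n{\tilde\omega}=2\mu kb$, and $(1+b)^3\le216(1+\chi(b))$ for all $b\ge0$.
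So, for $\mu k\le1$, \eqref{nub} gives
\[
|N_i^T(u-u_d)|\le C_2\mu k\,(1+\chi(b)),
\]
where $C_2$ is independent of $\mu$, of time and of the state.
By \eqref{alloc}, $f_d\ge0$ and $\gamma\ge1-\sigma$,
\[
f_i-f_{i,d}\ge-\frac{f_*}{2}+\frac{mg}{4}\chi(b)-C_2\mu k\,(1+\chi(b)).
\]
Decreasing $\mu$ until $C_2\mu k\le\min\{f_*/2,\ mg/4\}$ proves (i). $\blacksquare$
\end{enumerate}

\textbf{Proof of Proposition 6.}
(i) Suppose the contrary. By transversality, there is a closed curve of convergent initial states whose attitudes form a noncontractible loop in SO(3).
By uniform stability, hover has an open neighborhood such that every solution visiting it satisfies $\n{R-R_d}<2$ from then on.
By continuous dependence and compactness, all solutions from the curve satisfy $\n{R-R_d}<2$ at one common time.
That set of attitudes is contractible, so the flow contracts the loop, which is a contradiction.

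(ii) At time $t_*$ the position error has at least halved. Hence
$\n{e_x(0)}/2\le\n{x(t_*)-x(0)}\le(\sup|f|/m+g)\,t_*^2/2$.

(iii) Two published facts are used. First, the region of attraction of an asymptotically stable equilibrium of a smooth vector field on an $n$-manifold is diffeomorphic to $\R^n$ \cite{Wilson}. Second, a continuous semiflow on $\R^n$ whose orbits all remain eventually in one bounded set has an equilibrium \cite[Sec.~3.4]{Hale}.
If the stated property held, the disturbed closed loop would therefore have an equilibrium in $\mathcal B$.
With $\delta_x=mge_3$, \eqref{trans} requires $fRe_3=0$ there, which contradicts $f>0$. $\blacksquare$

\end{document}
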